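# Learning SYK Hamiltonians one copy at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many copies of a Gibbs state are needed to learn the quartic Sachdev–Ye–Kitaev (SYK) Hamiltonian on $n$ Majorana fermions when the copies are measured one at a time, adaptively. We show that *the exponent of $n$ depends on the temperature*. At any fixed, known inverse temperature $\beta>0$, and for $\ell_2$ error $\varepsilon$ below a fixed inverse polynomial in $n$, the optimal number of copies is $n^{7+\Theta(1/(1+\beta))}\varepsilon^{-2}$. The exponent equals $9$ at high temperature, exceeds $7$ at every temperature, and tends to $7$ as the temperature drops. The lower bound also covers coarse accuracy and joint measurements on several copies. The upper bound is information-theoretic, and rests on a measurement that detects rare energy transfers of size $\Theta(\beta^{-1}\log n)$.

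## 1 Introduction

Hamiltonian learning asks for the couplings of a many-body system, given copies of its thermal state. For Hamiltonians of bounded degree at high temperature, measuring the terms on individual copies is essentially optimal [HKT22]. Dense models raise a new issue, because few of their terms can be measured together. The standard example is the SYK model,
$$H(g)=\sigma\sum_{|I|=4}g_I\Gamma_I,\qquad \sigma=\sqrt{6/n^3},\qquad \rho(g)=\frac{e^{-\beta H(g)}}{\operatorname{tr}e^{-\beta H(g)}} .$$
Here the $\Gamma_I$ are the $m=\binom n4$ quartic Majorana monomials, and the $g_I$ are independent standard Gaussians.

Anshu, Arunachalam, Chen and Hwang [AACH26] learn $g$ to $\ell_2$ error $\varepsilon$ from $n^{O(1+\beta^2)}\varepsilon^{-2}$ copies. Schmidhuber and Zlokapa [SZ26] use $O_\beta(n^9\varepsilon^{-2}\log n)$ copies and polynomial time for the coarser errors $\varepsilon=\sqrt m\,n^{-a}$, $0<a<1$. Both algorithms measure each copy separately. In this work we ask:

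> *What is the best exponent of $n$ for single-copy learning of SYK, and must it depend on the temperature?*

One might expect the answer $9$ at all temperatures. There are $\Theta(n^4)$ couplings, each has a signal of size $n^{-3/2}$, and only a fraction $O(n^{-2})$ of the terms can commute with one another. The analogous count is correct for quadratic fermionic Hamiltonians at every fixed temperature [Rub26]. For SYK it turns out to be correct at high temperature and false at low temperature.

### 1.1 Main result

A *$k$-copy procedure* knows $\beta$ and works in rounds. Each round applies a POVM to at most $k$ fresh copies. The POVM may depend on earlier outcomes, and only classical information is kept between rounds.

**Lower bound.** The first theorem holds at every temperature.

**Theorem 1.1 (Lower bound).** *There is an absolute $c>0$ such that the following holds for all sufficiently large even $n$, all $\beta>0$, $k\ge1$ and $0<\varepsilon\le\sqrt m/2$. A $k$-copy procedure that finds $g$ to $\ell_2$ error $\varepsilon$, with probability at least $2/3$ over the disorder and the outcomes, uses*
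$$N\ \ge\ \frac{c\,n^7}{\beta^2\varepsilon^2}\,\max\Big\{1,\frac{n^2}{k}\Big\}^{\min\{1,\,c/\beta\}}$$
*copies.*

For fixed $\beta\le c$ and $k=1$ this is $\Omega(n^9\varepsilon^{-2})$. So at high temperature the algorithm of [SZ26] is optimal among single-copy procedures, up to its logarithm. At any fixed temperature, the exponent $7$ is out of reach unless $n^{2-o(1)}$ copies are measured jointly.

**Upper bound.** The decay of the exponent like $1/\beta$ is real.

**Theorem 1.2 (Single-copy learning).** *There is an absolute $C$ with the following property. Fix $\beta>0$ and let $n$ be even and large, depending on $\beta$. For all $\varepsilon\in(0,1]$ and $\zeta\in(0,1/2)$, there is an adaptive single-copy procedure using*
$$\Big(n^{7+\min\{2,\,C/\beta\}+o(1)}\,\varepsilon^{-2}+n^C\varepsilon^{-1}\Big)\log(1/\zeta)$$
*copies such that, with probability $1-o(1)$ over the disorder, its output is within $\ell_2$ distance $\varepsilon$ of $g$ with probability at least $1-\zeta$ over the outcomes.*

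No bound on the running time is claimed.

**Temperature dependence.** Let $N_1$ be the least number of copies with which a single-copy procedure succeeds with probability $2/3$. For fixed $\beta$ and $\varepsilon\le n^{-C}$, the two theorems give
$$n^{7+\min\{2,\,2c/\beta\}-o(1)}\ \le\ \varepsilon^2N_1\ \le\ n^{7+\min\{2,\,C/\beta\}+o(1)}.$$
Thus the optimal exponent falls at low temperature, whereas the bound of [AACH26] grows. In this accuracy range, even a joint measurement of all copies saves at most a factor $n^{C/\beta+o(1)}$.

### 1.2 Proof overview of the lower bound

We bound the trace of the Fisher information of an arbitrary POVM. Near the maximally mixed state, this trace is governed by the inequality $\|\sum u_I\Gamma_I\|\le Cn\|u\|_2$, which saves a factor $n$ over the triangle inequality. At inverse temperature $\beta$, the same inequality is needed after imaginary-time evolution up to time $\beta/2$.

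We prove it up to an absolute time $s$, which settles the case $\beta\le2s$. At time $\beta/2+s$ we prove a bound without the saving. The three-lines theorem then retains the power $2s/\beta$ of the saving. Hardy's inequality converts the result into a bound on the success probability.

### 1.3 Proof overview of the upper bound

A first stage locates $g$ approximately. This lets us build the component $b_a$ of the Majorana $\psi_a$ that raises the energy by about $w\ge4\beta^{-1}\log n$. By detailed balance, $b_a^\dagger$ nearly annihilates the Gibbs state. Although the state is very mixed, it therefore acts as a vacuum for these excitations.

Changing $g_I$ creates a small amplitude on the excitation $\prod_{a\in I}b_a$. As in pure-state estimation, one measurement can be sensitive to all $m$ amplitudes at once. Three estimates make this precise.

1. The operator $\sum_ab_ab_a^\dagger$ has bounded moments, which allows the measurement to be normalized.
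2. A Majorana has spectral weight at least $e^{-O(w)}=n^{-O(1/\beta)}$ at such an energy. Otherwise a real-time Schwinger–Dyson equation could be continued past the imaginary time at which its solutions blow up.
3. The measurement responds in all but $n^{2+O(1/\beta)}$ directions. The log-partition function is convex enough that the remaining directions can be measured one by one.

## 2 Discussion

**The context of the results.** Bounding the Fisher trace of separate measurements, and then measuring in two stages, goes back to Gill and Massar [GM00]. Our use of Hardy's inequality is a variant of the van Trees argument [GL95]. The norm bound at time zero is the commutation-index estimate of [HO22, ACKK25], and that index underlies the shadow-tomography lower bounds of [KGKB24].

The closest lower bound is due to Rubin [Rub26]. For quadratic Hamiltonians with bounded coefficient matrix, he shows that the $k$-copy rate is $\Theta(\max\{n^3/k,n^2\}\varepsilon^{-2})$ at every fixed temperature. That single copies suffice for local estimation of pure states is due to Matsumoto [Mat02].

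Several tools come from recent work on SYK. The comparison of the fermionic Jacobian with a commutative model in Section 4.1 is an idea of Cai, Zhan and Zlokapa [CZZ26]. Their estimate already controls a single Majorana in a complex strip; see [MLD26]. We extend the comparison to second derivatives in order to control all quartic observables. The partial-pairing count in Lemma 5.1 follows the local-quench estimate of [AACH26], applied to a path expansion of the kind used in [CL21, Luc20]. The Gaussian energy filters are the operator Fourier transforms of [CKBG23].

The imaginary-time Schwinger–Dyson equations were derived rigorously by He [He26]. Finite-$n$ factorization and Hermite truncation at all temperatures appear in [SZ26]. We need real-time versions and prove them directly. Exponential spectral tails and the associated complex-time singularities are familiar from the large-$n$ physics literature [PCASA19, BCG+26]. Proposition 5.4 is a finite-$n$ lower bound at frequencies of order $\log n$.

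**Remaining barriers.** The constants multiplying $1/\beta$ in the two theorems do not match. Because of the first stage, the gain over $n^9\varepsilon^{-2}$ is proved only for polynomially small $\varepsilon$. We do not know whether it persists at the accuracies of [SZ26], without adaptivity, or in polynomial time.

## 3 Preliminaries

### 3.1 Definitions

The Majoranas $\psi_1,\dots,\psi_n$ satisfy $\{\psi_a,\psi_b\}=2\delta_{ab}$ and act in dimension $d=2^{n/2}$. The ordered product over $S\subseteq[n]$ is $\Gamma_S$. For $u\in\mathbb R^m$ put $A_u=\sum_Iu_I\Gamma_I$. Traces are unnormalized. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

The constants $c,C$ are absolute and may change from line to line, while subscripts show allowed dependence. The notation $o(1)$ refers to $n\to\infty$ at fixed $\beta$. POVMs are written with finitely many outcomes; in general the sums become integrals.

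Set $Z=\operatorname{tr}e^{-\beta H}$, $\partial_I=\partial/\partial g_I$, $\mathcal L=[H,\cdot\,]$, and
$$\hat Z=Z/\mathbb EZ,\qquad\langle X\rangle=\operatorname{tr}\rho X,\qquad\varphi(X)=\mathbb E[\hat Z\langle X\rangle],\qquad X(z)=e^{izH}Xe^{-izH}.$$
The functional $\varphi$ is a state on disorder-dependent operators. In an eigenbasis of $H$ with energies $E_i$, the *spectral measure* of $X$ is
$$\nu_X=\sum_{i,j}\rho_{ii}|X_{ji}|^2\,\delta_{E_j-E_i}.$$
For Hermitian $X$ it obeys detailed balance, $d\nu_X(-\omega)=e^{-\beta\omega}d\nu_X(\omega)$.

A *correlator* is a function of $g$ of the form
$$f=\frac{\theta}{\mathbb EZ}\operatorname{tr}\big[e^{-z_1H}\Gamma_{S_1}\cdots e^{-z_\ell H}\Gamma_{S_\ell}\big],\qquad|\theta|\le1,\quad\operatorname{Re}z_j\ge0,\quad\sum z_j=\beta .$$
Its *duration* is $D=\sum|z_j|$, and its *charge* is $S_1\triangle\cdots\triangle S_\ell$.

### 3.2 Standard results

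For each fixed even $q$ and every unit vector $v$, [ACKK25, Theorem II.1] gives
$$\sum_{|S|=q}|\langle v|\Gamma_S|v\rangle|^2\le C_qn^{q/2}.\tag{1}$$
Hence $\|A_u\|\le Cn|u|$, and $\log Z$ is $C\beta/\sqrt n$-Lipschitz in $g$. By Gaussian concentration, $\hat Z\to1$ in every $L^p$, $p<\infty$.

The next facts are proved in [AACH26].

- Signed permutations of the Majoranas are unitarily implemented and preserve the law of $H$.
- $\Pr[\|H\|\ge x]\le2d\,e^{-2x^2/n}$.
- The number of tuples of sets of prescribed sizes, summing to a fixed $e$, whose symmetric difference is a given set $Q$ is $O(n^{(e-|Q|)/2})$.
- If $f$ and its derivatives grow at most exponentially, then
$$\mathbb E[g_{I_1}\cdots g_{I_K}f]=\sum_{\mathcal P}\prod_{\{i,j\}\in\mathcal P}\mathbf 1_{I_i=I_j}\ \mathbb E\Big[\prod_{j\text{ unmatched}}\partial_{I_j}f\Big],\tag{2}$$
where $\mathcal P$ ranges over the partial matchings of $[K]$.

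Duhamel's formula and Hölder's inequality show that a correlator of duration $D$ satisfies
$$|\partial_{I_1}\cdots\partial_{I_k}f|\le(\sigma D)^k\hat Z.\tag{3}$$
They also bound the trace norm of $\partial_u^j\rho$ by $O_\beta(|u|^j)$ for $j=1,2$. Cauchy–Schwarz in the energy basis gives, for $0\le\tau\le\beta$,
$$|\langle X\Gamma_I(i\tau)\rangle|^2\le\langle X^\dagger X+XX^\dagger\rangle.\tag{4}$$

### 3.3 Bogoliubov–Kubo–Mori covariance

For $A=A_u-\langle A_u\rangle$, define the ordinary and BKM covariance matrices by
$$u^\top\mathsf Mu=\int d\nu_A,\qquad u^\top\mathsf Bu=\int\frac{1-e^{-\beta\omega}}{\beta\omega}\,d\nu_A .$$
Then $\partial_u\langle A_v\rangle=-\beta\sigma\,v^\top\mathsf Bu$ and $\nabla^2\log Z=\beta^2\sigma^2\mathsf B$.

**Lemma 3.1 ([AACH26, Section 6.1]).** *Suppose $|g|\le2\sqrt m$ and $\nabla^2\log Z(g)\succeq\lambda>0$. Given estimates of $(\langle\Gamma_I\rangle)_I$ with $\ell_2$ error at most $\min\{\lambda\varepsilon/(8\beta\sigma),\lambda^2/(12\beta^4\sigma)\}$, the maximum-entropy estimator on the ball of radius $2\sqrt m$ is within $\varepsilon$ of $g$.*

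## 4 Lower bound at all temperatures

### 4.1 Complex-time estimates

**Proposition 4.1.** *There is an absolute $s>0$ such that, for large $n$, with probability at least $1-e^{-n}$,*
$$\|\psi_a(z)\|\le C,\qquad\|A_u(z)\|\le Cn|u|\qquad\text{for all }a,\ u\text{ and }|\operatorname{Im}z|\le s .$$

*Proof.* Real-time evolution is unitary, so it suffices to treat $|z|\le s$. Consider the block matrices
$$J_{a,b}=\{\psi_a(z),\psi_b(z')\},\qquad J'_{a,(b,c)}=[J_{a,b},\psi_c(z')].$$
We first show that $\|J\|,\|J'\|\le C$ for $|z|,|z'|\le s$.

**Expansion into trees.** Let $g_{abce}=g_{\{a,b,c,e\}}$, with value zero if indices repeat. Then $\mathcal L\psi_a=\frac\sigma3\sum_{b,c,e}\pm g_{abce}\psi_b\psi_c\psi_e$. By the Leibniz rule, $\mathcal L^k\psi_a$ is a sum over $(2k-1)!!$ trees with $k$ vertices of degree four. Edges carry sites, and the root edge carries $a$. Vertices carry factors $\pm\sigma g/3$, and leaves carry Majoranas.

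Let $X$ be one of the block matrices
$$\big(\{\mathcal L^k\psi_a,\mathcal L^l\psi_b\}\big)_{a,b},\qquad\big([\{\mathcal L^k\psi_a,\mathcal L^l\psi_b\},\mathcal L^j\psi_c]\big)_{a,(b,c)}.$$
Put $j=0$ in the first case, and $K=k+l+j$. A term of the anticommutator vanishes unless a leaf of the first tree and a leaf of the second carry the same site. The outer commutator vanishes unless one of their other leaves shares its site with a leaf of the third tree.

Glue such leaves together, drop the signs, and replace the remaining Majoranas by $1$. Sum over the trees and gluings, and multiply by $4$. The result is a scalar matrix $T(g)$, whose coefficients as a polynomial in $g$ dominate the norms of the corresponding coefficients of $X$. Gaussian monomials have nonnegative expectation, so
$$\mathbb E\|X\|^{2p}\le d\;\mathbb E\operatorname{tr}(TT^\top)^p\le dn\,\mathbb E\|T\|^{2p}.$$

**Bounding a tree.** The matrix $T$ is a sum of at most $C^{K+1}k!\,l!\,j!$ tree networks with two or three open edges. All other external edges are contracted with the all-ones vector. Define
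$$\xi=n^{-1/2}\sup|g(x_1,x_2,x_3,x_4)|+n^{-1}\sup|g(x_1,x_2,Y)|,$$
with suprema over unit vectors $x_i$ and matrices with $\|Y\|_F=1$.

By induction, a subtree with $v$ vertices and only contracted leaves evaluates to a vector of length at most $(\sqrt6\xi)^v\sqrt n$. Hence a vertex with two such subtrees attached contributes a further factor $\sqrt6\xi$ to the operator norm. If there are three open edges, one vertex joins them. It has one such subtree attached, and it contributes the same factor by the second term of $\xi$. Each network therefore has norm at most $(\sqrt6\xi)^K$.

A net argument gives $\mathbb E\xi\le C$, and $\xi$ is $C/\sqrt n$-Lipschitz. So $\|\xi\|_{L^q}\le C$ for $q\le4n$. For $1\le K\le n$, take $p=\lceil n/K\rceil$. Markov's inequality gives $\|X\|\le C^Kk!\,l!\,j!$, except with probability $dne^{-2n}$. For $K>n$, the same bound follows on the event $\|H\|\le n$ from $\|X\|\le4n^{3/2}(2n)^K$. A union bound and summation of the Taylor series give the claim about $J$ and $J'$.

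**From Jacobians to observables.** Put $\phi_a=\psi_a(z)$ and $\chi_a=\phi_a^\dagger$, and take $z'=\bar z$. Since $\|Y\|^2\le\|\{Y,Y^\dagger\}\|$, the bound on $J$ gives
$$\Big\|\sum_ax_a\phi_a\Big\|\le C|x|,\qquad\text{hence}\qquad\Big\|\sum_{a,b}x_{ab}\phi_a\phi_b\Big\|\le C\sqrt n\,|x|,\tag{5}$$
and likewise for $\chi$.

Let $x_{abc}$ be real and antisymmetric, and set
$$B=\sum x_{abc}\phi_a\phi_b\phi_c,\qquad Q_a=\sum_{b,c}x_{abc}\chi_b\chi_c,\qquad D_e=\{\phi_e,B^\dagger\}.$$
Then
$$D_e=-\sum_a\big(J_{e,a}Q_a-\chi_a[\phi_e,Q_a]\big),\qquad[\phi_e,Q_a]=\sum_{b,c}x_{abc}\big(2J_{e,b}\chi_c-J'_{e,(b,c)}\big).$$
By (5), the block column $([\phi_e,Q_a])_e$ has norm at most $C|x_{a\cdot\cdot}|$. So the column $(D_e)_e$ has norm at most $C\sqrt n|x|$. Exchanging $\phi$ and $\chi$ gives the same bound for the row $(D_e)_e$. Now
$$\{B,B^\dagger\}=\sum x_{abc}\big(\phi_a\phi_bD_c-\phi_aD_b\phi_c+D_a\phi_b\phi_c\big).$$
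The first and third sums are products of a row and a column, each of norm at most $C\sqrt n|x|$. For fixed $c$, the middle sum has norm at most $C|x_{\cdot\cdot c}|\sqrt n|x|$. Thus $\|B\|^2\le Cn|x|^2$. Finally, write $A_u(z)=\sum_a\phi_aB_a$ with cubic $B_a$, and apply the triangle and Cauchy–Schwarz inequalities. ∎

By Cauchy's estimate on this event, and the tail bound for $\|H\|$ outside it,
$$\max_{a,\ j\le2}\|\mathcal L^j\psi_a\|\quad\text{has moments of each order bounded uniformly in }n.\tag{6}$$

### 4.2 Fisher information of one round

**Lemma 4.2.** *Let a POVM $(M_x)$ on $k$ copies have outcome probabilities $p_x(g)$, and put $\mathcal F=\sum_xp_x|\nabla\log p_x|^2$. Then $\mathcal F\le C\beta^2nk$ for all $g$. On the event of Proposition 4.1,*
$$\mathcal F\le C\beta^2nk\,\min\{1,k/n^2\}^{\eta},\qquad\eta=\min\{1,2s/\beta\}.$$

*Proof.* Put $\varrho=\rho^{\otimes k}$ and $u_x=\nabla\log p_x$. Let $\hat X$ denote the sum of $X-\langle X\rangle$ over the $k$ copies. Duhamel's formula gives
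$$\mathcal F=\sum_x\partial_{u_x}p_x=-\sigma\int_{-\beta/2}^{\beta/2}\Psi(\tau)\,d\tau,\qquad\Psi(z)=\sum_x\operatorname{tr}\big[M_x\varrho^{1/2}\hat A_{u_x}(iz)\varrho^{1/2}\big].$$
The function $\Psi$ is entire, bounded on vertical strips, and satisfies $\Psi(-\bar z)=\overline{\Psi(z)}$. For $|\operatorname{Re}z|\le s$, Proposition 4.1 gives
$$|\Psi(z)|\le Ckn\sum_xp_x|u_x|\le Ckn\sqrt{\mathcal F}.\tag{7}$$

Next let $U_I=\sum_xu_{x,I}M_x$. Operator convexity of the square gives $\sum_I\operatorname{tr}\varrho U_I^2\le\mathcal F$. For $\operatorname{Re}y=s$, the operator $\hat\Gamma_I(iy)$ is a sum of $k$ bounded, centered operators on different copies. Therefore $\|\varrho^{1/2}\hat\Gamma_I(iy)\|_F^2\le Ck$, and
$$|\Psi(\beta/2+y)|=\Big|\sum_I\operatorname{tr}[U_I\varrho\,\hat\Gamma_I(iy)]\Big|\le Cn^2\sqrt{k\mathcal F}.\tag{8}$$
For $\operatorname{Re}y=0$, (8) holds for every $g$, and the maximum principle gives the first claim. For $k\le n^2$, the three-lines theorem between (7) and (8) gives
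$$|\Psi(\tau)|\le Cn^2\sqrt{k\mathcal F}\,(k/n^2)^{\eta/2}\qquad(|\tau|\le\beta/2).$$
Integrating and using $\sigma^2n^4=6n$ gives the second claim. ∎

### 4.3 Proof of Theorem 1.1

Let $x$ now denote the whole transcript, $\hat g_x$ the output, and $\mathcal F_{\rm tot}$ the Fisher trace of the transcript. The scores of successive rounds are martingale differences, so their Fisher traces add. The exceptional event has probability at most $e^{-n}\le n^{-2}$. Hence Lemma 4.2 gives
$$\mathbb E\mathcal F_{\rm tot}\le C\beta^2nN\min\{1,k/n^2\}^\eta .$$
Let $q_x(g)$ be $p_x(g)$ times the Gaussian density. Hardy's inequality in $\mathbb R^m$ states that $\int f^2|g-a|^{-2}\le4(m-2)^{-2}\int|\nabla f|^2$. Apply it with $f=\sqrt{q_x}$ and $a=\hat g_x$, and sum over $x$. The cross terms cancel because $\sum_x\nabla p_x=0$, so
$$\frac{2}{3\varepsilon^2}\le\mathbb E\frac1{|g-\hat g_x|^2}\le\frac{m+\mathbb E\mathcal F_{\rm tot}}{(m-2)^2}.$$
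Since $\varepsilon^2\le m/4$, this forces $\mathbb E\mathcal F_{\rm tot}\ge m^2/(3\varepsilon^2)$ for large $n$. The theorem follows. ∎

## 5 Real-time estimates and the spectral tail

### 5.1 Different sites nearly anticommute

A *letter* is an operator $\psi_a(t)$ with $t$ real, and $a$ is its site. A *word* is a product of letters. For a letter $x$, let $\delta_xX$ be $[x,X]$ if $X$ is even and $\{x,X\}$ if $X$ is odd.

**Lemma 5.1 (Locality).** *Let $X$ be built from the identity by at most $\ell$ operations. Each operation is multiplication by a letter on either side, or a map $\delta_x$, and all times lie in $[-T,T]$. Call an operation $\delta_x$ fresh if its site occurs in no earlier operation. If $p$ operations are fresh, then*
$$|\varphi(X)|\le n^{-p}\exp\big(C_\ell(1+\beta+T)^2\big).$$

*Proof.* Integrate the Heisenberg equation for $\psi_a$ from $t'$ to $t$, apply the graded Leibniz rule, and iterate. This gives
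$$\{\psi_b(t'),\psi_a(t)\}=2\sum_{k\ge0}(2i\sigma)^k\sum_{\rm paths}\pm g_{I_1}\cdots g_{I_k}\int V\,dt_1\cdots dt_k .$$
A path is a sequence $a=a_0,I_1,a_1,\dots,I_k,a_k=b$ in which $a_{j-1},a_j$ are distinct elements of $I_j$. The times $t,t_1,\dots,t_k,t'$ are monotone. The word $V$ contains the other two sites of $I_j$ at time $t_j$, and the letters from later steps take the place of $\psi_{a_j}(t_j)$. Its times thus move from $t$ toward $t'$ and back. The series is dominated by $2\exp(CT\sum_I|g_I|)$, so it may be integrated term by term.

Expand every $\delta_x$ in this way. Each resulting word gives a correlator of duration at most $D=\beta+4\ell T$. The *shape* of a term records the path lengths, the positions of the letters replaced, and the position of each $a_j$ in $I_j\setminus\{a_{j-1}\}$. Summed over shapes with $K$ labels in total, the numerical factors and time integrals contribute at most $C_\ell(C_\ell T)^K/K!$.

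By symmetry, $\varphi(X)$ is the same for at least $(n-\ell)^p$ choices of the fresh sites. Sum over these choices, which frees the endpoints of the fresh paths. Given the shape, each label must contain a site determined by the earlier labels. It therefore has at most $\binom{n-1}3\le\sigma^{-2}$ values.

Now apply (2) and (3). A partial matching with $j$ pairs contributes at most
$$\sigma^K\cdot\sigma^{-2(K-j)}\cdot(\sigma D)^{K-2j}=D^{K-2j}.$$
The sum of these numbers over partial matchings is $\mathbb E(D+\mathsf z)^K$, for a standard Gaussian $\mathsf z$. Summing over $K$ gives $(n-\ell)^p|\varphi(X)|\le C_\ell\,\mathbb Ee^{C_\ell T(D+\mathsf z)}$, as required. ∎

In particular, inside $\varphi$, adjacent letters at different sites anticommute up to an error $O_\beta(n^{-1}e^{C_\ell T^2})$.

We also use *averaging*. Let $Y_a$ be a bounded expression at site $a$, multiplied by a bounded expression at $O(1)$ other sites. By symmetry, replacing $Y_a$ by $\bar Y=n^{-1}\sum_bY_b$ changes $\varphi$ by $O(1/n)$.

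### 5.2 A Schwinger–Dyson equation

Define
$$G(t_1,\dots,t_4)=\varphi\Big(\prod_{a=1}^4\psi_a\psi_a(t_a)\Big),\qquad\nu=\mathbb E[\hat Z\nu_{\psi_1}].$$

**Lemma 5.2 (Separate time invariance).** *Let a word $X$ consist of two letters at each of the sites $1,\dots,4$. At site $a$, let the left letter have time $t'_a$ and the right letter time $t_a$, all in $[-T,T]$. Then*
$$\varphi(X)=\pm G(t-t')+O_\beta\big(n^{-1/4}e^{CT^2}\big),$$
*with the sign of the permutation that sorts the letters by site and keeps the order within each site.*

*Proof.* Let $O_a=\psi_a(t')\psi_a(t)$. Let $Y$ be the Hermitian real or imaginary part of $\bar O$, and put $\mu=\mathbb E[\hat Z\nu_Y]$. By (6), $\int\omega^2d\mu=O_\beta(1)$. For $x=n^{-1/2}$, Lemma 5.1 gives
$$2\Big|\int\sin(\omega x)\,d\mu\Big|=|\varphi([Y,Y(x)])|=O_\beta(n^{-1}e^{CT^2}).$$
Since $|\sin y-y|\le y^2$, it follows that $\int\omega\,d\mu=O_\beta(n^{-1/2}e^{CT^2})$. On the other hand, detailed balance gives
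$$\int\omega\,d\mu=\int_0^\infty\omega(1-e^{-\beta\omega})\,d\mu\ge c_\beta\int\min\{1,\omega^2\}\,d\mu .$$
Hence, for $|v|\le T$,
$$\varphi\big((Y(v)-Y)^2\big)=\int|e^{iv\omega}-1|^2d\mu=O_\beta(n^{-1/2}e^{CT^2}).$$
For each site in turn, move its two letters to the right end of $X$ and average over that site. By Cauchy–Schwarz, both times may then be shifted by $-t'_a$ within the stated error. Undo the averaging and sort the letters. ∎

Put $R(t)=\frac12\sum_\pm G(\pm t,0,0,0)$ and $S(r,y)=\frac14\sum_{\pm,\pm'}G(\pm r,\pm'y,\pm'y,\pm'y)$.

**Lemma 5.3.** *For $0\le t\le1$,*
$$R(t)-1+4t^2\iint_{r,y\ge0,\ r+y\le1}S(tr,ty)\,dr\,dy=O_\beta(n^{-1/4}).\tag{9}$$

*Proof.* For a triple $Q\not\ni1$, let $I=Q\cup\{1\}$ and $X_Q=\{\Gamma_Q(t),\psi_1\}$. Since $R(t)=\frac12\varphi(\{\psi_1(t),\psi_1\})$ and $[\Gamma_I,\psi_1]=-2\Gamma_Q$, we have
$$R'(t)=-i\sigma\sum_Q\varphi(g_IX_Q).$$
Gaussian integration by parts gives
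$$\varphi(g_IX_Q)=i\sigma\int_0^t\varphi\big(\{[\Gamma_I(r),\Gamma_Q(t)],\psi_1\}\big)\,dr-\sigma\int_0^\beta\varphi\big(X_Q\Gamma_I(i\tau)\big)\,d\tau .$$
The second integral is $O_\beta(n^{-1/2})$, by (4) and Lemma 5.1. Up to $O_\beta(1/n)$, the first integrand equals
$$\varphi\big(\{\psi_1(r),\psi_1\}\{\Gamma_Q(r),\Gamma_Q(t)\}\big)=-4S(r,t-r)+O_\beta(n^{-1/4}),$$
where we used Lemma 5.2. Finally, use $\sigma^2\binom{n-1}3=1+O(1/n)$ and integrate in $t$. ∎

### 5.3 The spectral tail

**Proposition 5.4.** *There is an absolute $C_\star\ge1$ with the following property. Fix $\beta\ge16C_\star$ and put $W=4\beta^{-1}\log n$. For large $n$, we have $\nu([W,\infty))\ge e^{-C_\star W}$. Moreover, some $w\in[W,CW]$ satisfies $\nu([w,w+1])\ge e^{-2C_\star W}$.*

*Proof.* We have $\int e^{2s\omega}d\nu_{\psi_1}\le\|\psi_1(-is)\|^2$. So Proposition 4.1 gives $\nu([x,\infty))\le Ce^{-2sx}+O_\beta(e^{-n/2})$. The second claim then follows from the first by pigeonhole. Suppose that the first fails for arbitrarily large $n$, and put $\epsilon=e^{-C_\star W/2}\ge n^{-1/8}$.

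**A joint law for four energy transfers.** Let $\mathsf n$ be the centered Gaussian density of variance $\Delta^2$, and set
$$b_{a,w}=\sqrt{\mathsf n}(\mathcal L-w)\,\psi_a=c_\Delta\int e^{-\Delta^2t^2-iwt}\psi_a(t)\,dt .$$
Here $\Delta$ is an absolute constant, large enough that the errors $e^{CT^2}$ above are integrable against these weights. Fourier inversion gives, for any $X$,
$$\int e^{iwt}b_{a,w}^\dagger Xb_{a,w}\,dw=e^{-\Delta^2t^2/2}\,\mathbb E_v\big[\psi_a(v-\tfrac t2)X\psi_a(v+\tfrac t2)\big],\qquad v\sim\mathcal N(0,\tfrac1{4\Delta^2}).$$
For $w\in\mathbb R^4$, let $K_w=b_{1,w_1}\cdots b_{4,w_4}$ and $\pi(w)=\varphi(K_w^\dagger K_w)$. By the last identity, $\pi$ is a probability density. By Lemma 5.2,
$$e^{\Delta^2|t|^2/2}\int e^{iw\cdot t}\,d\pi=G(t)+O_\beta(n^{-1/4}),\qquad t\in[-1,1]^4.\tag{10}$$

For scalar $w$, the operators $P_w=n^{-1}\sum_ab_{a,w}^\dagger b_{a,w}$ are positive and integrate to the identity. They satisfy $\varphi(P_w)=(\nu*\mathsf n)(w)$. Lemma 5.1 and averaging give, uniformly,
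$$\pi(w_1,\dots,w_4)=\varphi(P_{w_1}\cdots P_{w_4})+O_\beta(1/n).$$

Write $P[f]=\int_{-2W}^{2W}f(w)P_w\,dw$ and $\Omega=[-2W,2W]^4$. Our assumption and detailed balance give $\varphi(1-P[1])=O(\epsilon^2)$. By Cauchy–Schwarz, a factor $P[1]$ at either end of a product can be deleted, at a cost of $O(\epsilon)$ times the norm of the rest. In particular, $\pi(\Omega)=1-O_\beta(\epsilon)$.

Let $\Lambda\ge1$ be an absolute constant, chosen below independently of $C_\star$. For $|y|\le\Lambda$, we get, with errors $O_\beta(\epsilon e^{6\Lambda W})$,
$$\int_\Omega e^{yw_1}d\pi\approx\varphi(P[e^{y\,\cdot}]),\qquad\int_\Omega e^{y(w_2+w_3+w_4)}d\pi\approx\varphi(P[e^{y\,\cdot}]^3).$$
If $C_\star>12\Lambda$, Jensen's inequality now yields
$$\int_\Omega\cosh\big(y(w_2+w_3+w_4)\big)\,d\pi\ge\Big(\int_\Omega\cosh(yw_1)\,d\pi\Big)^3-o(1).\tag{11}$$

**Continuation to imaginary time.** In the left side of (9), replace $G$ by the entire function
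$$\tilde G(z)=e^{\Delta^2\sum z_a^2/2}\int_\Omega e^{iw\cdot z}\,d\pi .$$
By (10), the result is $O_\beta(\epsilon)$ on $[0,1]$. It is at most $e^{C_\Lambda W}$ on the disk $|t|\le2\Lambda$. The two-constants theorem bounds it by $O_\beta(\epsilon^\theta e^{C_\Lambda W})$ on $|t|\le\Lambda$, for some $\theta=\theta(\Lambda)>0$. This is $o(1)$ once $C_\star$ is large.

Set $t=ix$ and
$$U(x)=e^{-\Delta^2x^2/2}\int_\Omega\cosh(xw_1)\,d\pi .$$
The continuation of $S$ at $(ir,iy)$ is
$$e^{-\Delta^2(r^2+3y^2)/2}\int_\Omega\cosh(rw_1)\cosh\big(y(w_2+w_3+w_4)\big)\,d\pi\ \ge\ e^{-\Delta^2r^2/2}U(y)^3-o(1),$$
by (11). Thus, for some $c_0\in(0,1]$ depending only on $\Delta$,
$$U(x)\ge\tfrac12+c_0\int_0^x\min\{1,x-y\}\,U(y)^3\,dy,\qquad0\le x\le\Lambda .$$

**Blow-up.** Put $U_0=2/\sqrt{c_0}$, $x_0=1+8U_0/c_0$ and $\Lambda=x_0+2$. Since $U\ge1/2$, the last inequality gives $U\ge U_0$ on $[x_0,\Lambda]$. If $U\ge2^jU_0$ on $[x_j,\Lambda]$, then it gives $U\ge2^{j+1}U_0$ on $[x_j+2^{-j},\Lambda]$. By induction $U(\Lambda)=\infty$, which is a contradiction. ∎

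## 6 Sample efficiency with single copies

### 6.1 A large response in most directions suffices

We need two structural estimates, whose proofs are deferred to the appendix. Let $\Pi_k$ be the projection onto Hermite degree $k$ in $g$.

**Lemma 6.1 (Matrices of correlators).** *Let $F$ be a matrix indexed by the $q$-subsets of $[n]$. Suppose each $F_{S,T}$ is a correlator of charge $S\triangle T$ and duration at most $D$, where $D\ge1$. Then $\mathbb EF$ is diagonal, and for large $n$:*

1. *if $q=2$, then $\mathbb E\|F-\mathbb EF\|\le CD^{30}n^{-1/3}$;*
2. *if $q=3$, then $\mathbb E\|F-\mathbb EF-\Pi_2F\|\le CD^{30}n^{-1/3}$;*
3. *if $q=4$, then $\mathbb E\|\Pi_1F\|\le CDn^{-1/3}$ and $\mathbb E\|\Pi_{\ge2}F\|_F\le CD^{30}n$.*

*For $q=3$, any linear combination or integral $\tilde F$ of such matrices also satisfies*
$$\mathbb E\|\Pi_2\tilde F\|\le C\sigma^{-2}\log n\ \max|\mathbb E\,\partial_I\partial_J\tilde F_{S,T}|.$$

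**Proposition 6.2 (Strong convexity).** *Fix $\beta>0$. With probability $1-o(1)$, we have $\mathsf M\preceq n^{o(1)}\mathsf B$, and all orthonormal families $e_1,\dots,e_r$ satisfy*
$$\sum_je_j^\top\mathsf B^{-1}e_j\le n^{o(1)}(r+n\sqrt r).$$
*In particular, $\nabla^2\log Z\succeq n^{-4-o(1)}$.*

Write $\mathbb E_h$ for expectation over outcomes in the state $\rho(h)$. A *local estimator at $h$ of cost $V$* is a single-copy measurement with outcome $\hat u\in\mathbb R^m$ such that
$$\mathbb E_h\hat u=0,\qquad\nabla_u\mathbb E_{h+u}\hat u\big|_{u=0}=\mathrm{Id},\qquad\mathbb E_h|\hat u|^2\le V,\qquad|\hat u|\le n^{10}.$$

**Lemma 6.3.** *Suppose the conclusions of Proposition 6.2 hold at $h$, and let $0\le\gamma\le1$. Let a single-copy measurement have outcome $y\in\mathbb R^m$ with $|y|^2\le V_0\le n^7$. Suppose its response matrix $\mathcal R=\nabla_u\mathbb E_{h+u}y|_{u=0}$ has at most $n^{2+\gamma}$ singular values below $\sigma n^{-\gamma}$. Then there is a local estimator at $h$ of cost $n^{2\gamma+o(1)}(n^3V_0+n^7)$.*

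*Proof.* Let $e_1,\dots,e_r$ be the right singular vectors for the small singular values. Let $\mathcal R^+$ be the pseudoinverse with those values omitted. Do one of the following, each with probability $1/2$.

- Measure $y$, and output $2\mathcal R^+(y-\mathbb E_hy)$.
- Choose $j\le r$ uniformly and measure $A_v$ with $v=\mathsf B^{-1}e_j$. Output $-2r(\beta\sigma)^{-1}e_j$ times the outcome, centered at $h$. If $r=0$, output $0$.

The two responses are complementary projections, so they sum to the identity. The first part has second moment at most $2n^{2\gamma}\sigma^{-2}V_0$. By Proposition 6.2, the second has second moment
$$\frac{2r}{\beta^2\sigma^2}\sum_je_j^\top\mathsf B^{-1}\mathsf M\mathsf B^{-1}e_j\le n^{3+o(1)}\,r(r+n\sqrt r)\le n^{7+2\gamma+o(1)}.$$
The bound on $|\hat u|$ follows from $\|\mathsf B^{-1}\|\le n^2$ and (1). ∎

### 6.2 The low-temperature measurement

Fix $\beta\ge200C_\star$, and take $w$ from Proposition 5.4. Let $p=\lceil C_1\beta\rceil$ for a large absolute $C_1$. Let $\Delta$ now be a sufficiently large constant depending on $p$. Define
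$$f_\tau(\omega)=e^{-\tau\omega-(\omega-w)^2/2\Delta^2},\qquad b_a=f_0(\mathcal L)\psi_a,\qquad\mathsf N=\sum_ab_ab_a^\dagger .$$
Then $\|b_a\|\le1$. Completing the square shows that, for $|\tau|\le\beta$,
$$b_a(i\tau)=f_\tau(\mathcal L)\psi_a=\int\check f_\tau(t)\psi_a(t)\,dt,\qquad|\check f_\tau(t)|\le C_\beta e^{-\tau w-\Delta^2t^2/2}.\tag{12}$$
Recall that $n^4\le e^{\beta w}\le n^C$.

**Lemma 6.4 (Few excitations).** *$\varphi(\mathsf N^p)=O_\beta(1)$.*

*Proof.* Put $\tilde b_a=b_a(i\beta)^\dagger$, so that $b_a^\dagger\rho=\rho\tilde b_a$. For $X$ of definite parity,
$$\langle Y\mathsf N^jX\rangle=\sum_a\big\langle Y\mathsf N^{j-1}\,b_a\,\delta_{b_a^\dagger}X\big\rangle\pm\sum_a\big\langle\tilde b_aY\mathsf N^{j-1}\,b_aX\big\rangle .$$
Apply this $p$ times, starting from $X=Y=1$. We obtain $2^p$ sums over $a_1,\dots,a_p$. By (12), each summand is an integral of expressions covered by Lemma 5.1 with $\ell=2p$, in which the factors $\tilde b$ are applied last. The integrals converge by the choice of $\Delta$.

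Consider a step at which a site appears for the first time. It contributes either a fresh $\delta$, which gains a factor $1/n$, or a factor $\tilde b_a$, which gains $e^{-\beta w}\le1/n$. So a summand with $r$ distinct sites is $O_\beta(n^{-r})$. There are $O_p(n^r)$ such summands. ∎

Let $\Theta=n^{1/\beta}$, and let $P$ be the spectral projector of $\mathsf N$ onto $[0,\Theta]$. For $I=\{a_1<\dots<a_4\}$, define
$$K_I=b_{a_1}b_{a_2}b_{a_3}b_{a_4},\qquad L_I^\dagger=Pb_{a_1}Pb_{a_2}Pb_{a_3}Pb_{a_4}.$$
Extending the sum to all ordered tuples and using $P\mathsf NP\preceq\Theta$ four times gives $\sum_IL_I^\dagger L_I\preceq\Theta^4$. For $r\in\{\pm1\}^m$, put
$$M_r=2^{-m-1}V_r^\dagger V_r,\qquad V_r=1+\Theta^{-2}\sum_Ir_IL_I .$$
Then $\sum_rM_r=\frac12(1+\Theta^{-4}\sum_IL_I^\dagger L_I)\preceq1$. Add one more outcome to complete the POVM, and output $y=0$ on it. On outcome $r$, output $y=\Theta^2r$. Thus
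$$\sum_ry_IM_r=\tfrac12(L_I+L_I^\dagger),\qquad|y|^2\le n^{4+4/\beta}.\tag{13}$$

**Lemma 6.5 (Response).** *With probability $1-o(1)$, the measurement built at the random point $g$ satisfies the singular-value hypothesis of Lemma 6.3 at $g$, with $\gamma=67C_\star/\beta$.*

*Proof.* **Removing the projectors.** We have $b_a\rho^{1/2}=\rho^{1/2}b_a(-i\beta/2)$ and $\rho^{1/2}b_a=b_a(i\beta/2)\rho^{1/2}$. By (12), both evolved operators have norm at most $n^C$. Telescoping from the right, and then from the left, gives
$$\|(K_I-L_I^\dagger)\rho^{1/2}\|_F+\|\rho^{1/2}(K_I-L_I^\dagger)\|_F\le n^C\langle1-P\rangle^{1/2}.$$
Lemma 6.4 gives $\varphi(1-P)=O_\beta(n^{-C_1})$. So for large $C_1$, the right side is at most $n^{-8}$ with probability $1-o(1)$. Also, $|\langle K_I\rangle|=|\langle K_I(i\beta)\rangle|\le n^{-8}$ by (12). Now (13), Duhamel's formula and (4) give
$$\mathcal R_{I,J}=-\sigma\operatorname{Re}\mathsf K_{I,J}+O_\beta(\sigma n^{-8}),\qquad\mathsf K_{I,J}=\int_0^\beta\langle K_I^\dagger\Gamma_J(i\tau)\rangle\,d\tau .$$

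**The mean.** By symmetry, $\mathbb E[\hat Z\mathsf K]=\lambda\,\mathrm{Id}$, where
$$\lambda=\int_0^\beta\varphi\big(K_I(i\tau)^\dagger\Gamma_I\big)\,d\tau,\qquad I=\{1,2,3,4\}.$$
Let $Y_a=B_a^\dagger B_a$ with $B_a=\sqrt{f_\tau}(\mathcal L)\psi_a$. By Lemma 5.2, both the integrand and $\varphi(Y_1Y_2Y_3Y_4)$ equal $\int G(t)\prod_a\check f_\tau(t_a)\,dt$ up to $O_\beta(n^{-1/4})$. By averaging, both are therefore within $O_\beta(n^{-1/4})$ of
$$\varphi(\bar Y^4)\ge\varphi(\bar Y)^4=\Big(\int f_\tau\,d\nu\Big)^4 .$$
For $\tau\le1/w$, we have $f_\tau\ge e^{-3}$ on $[w,w+1]$. Hence Proposition 5.4 gives
$$\operatorname{Re}\lambda\ge c\,w^{-1}n^{-32C_\star/\beta}-O_\beta(n^{-1/4})\ge n^{-33C_\star/\beta}.$$

**The fluctuations.** The matrix $\hat Z\mathsf K$ is an integral of matrices covered by Lemma 6.1, with Gaussian weights in the real times. With probability $1-o(1)$, it therefore equals $\lambda\,\mathrm{Id}+E_1+E_2$, where $\|E_1\|\le n^{-1/4}$ and $\|E_2\|_F\le n\log n$. At most $(4n\log n/\operatorname{Re}\lambda)^2\le n^{2+\gamma}$ singular values of $\operatorname{Re}E_2$ exceed $\operatorname{Re}\lambda/4$. Weyl's inequality and $\hat Z\to1$ finish the proof. ∎

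### 6.3 Proof of Theorem 1.2

**Local estimators.** For $\beta\ge200C_\star$, Lemmas 6.3 and 6.5 and (13) give cost $n^{7+C/\beta+o(1)}$.

For any $\beta$, we can instead choose a uniform perfect matching of the sites and measure its pairs $i\psi_a\psi_b$. This determines the value of a given $\Gamma_I$ with probability $p_0=\binom{n/2}2/m$. Let $y_I$ be that value divided by $p_0$, or zero if it is not determined. Then $|y|^2\le n^6$ and $\mathcal R=-\beta\sigma\mathsf B$. Proposition 6.2 with $r=n^2$ shows that Lemma 6.3 applies with $\gamma=o(1)$. The cost is $n^{9+o(1)}$.

After increasing $C$, we obtain a set $\mathcal G$ of probability $1-o(1)$, depending only on $n$ and $\beta$. Each $h\in\mathcal G$ satisfies $|h|\le2\sqrt m$ and $\nabla^2\log Z(h)\succeq n^{-5}$, and has a local estimator of cost
$$V=n^{7+\min\{2,\,C/\beta\}+o(1)}.$$

**First stage.** Suppose $g\in\mathcal G$, and put $\varepsilon_0=n^{-21}\sqrt\varepsilon$. Measure each $\Gamma_I$ on its own batch of copies. By Lemma 3.1, $n^C/\varepsilon$ copies suffice to locate $g$ within $\varepsilon_0$, with probability $9/10$. Round the estimate to the nearest point $h$ of a fixed finite $\varepsilon_0$-net of $\mathcal G$, chosen inside $\mathcal G$. Then $|h-g|\le3\varepsilon_0$.

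**Second stage.** Apply the local estimator at $h$ to $\lceil100V/\varepsilon^2\rceil$ fresh copies, and add the mean outcome to $h$. The trace-norm bounds on the derivatives of $\rho$ give
$$|\mathbb E_g\hat u-(g-h)|=O_\beta(n^{10}\varepsilon_0^2)\le\varepsilon/2,\qquad\mathbb E_g|\hat u|^2\le V+O_\beta(n^{20}\varepsilon_0)\le2V.$$
By Chebyshev's inequality, the result is within $\varepsilon$ of $g$, with overall probability at least $4/5$.

Finally, run this procedure $O(\log(1/\zeta))$ times with accuracy $\varepsilon/3$. Output a result that lies within $2\varepsilon/3$ of a majority of the results. ∎

## A Deferred proofs

### A.1 Matrices of correlators

We first extend (1) to several insertions.

**Lemma A.1.** *For each fixed $k$, a correlator of duration $D$ satisfies $|\nabla^kf|\le C_kD^kn^{-k/3}\hat Z$, where the norm is Euclidean over all $k$-tuples of labels.*

*Proof.* The map $\mathcal T(X)=\sum_a\psi_aX\psi_a$ is self-adjoint for the Frobenius inner product. We have $\mathcal T^{2p}(X)=\sum_Sc_S\Gamma_SX\Gamma_S^\dagger$, where $|S|\le2p$ is even and $c_S=O_p(n^{p-|S|/2})$. So (1) gives $\|\mathcal T^p(vv^\dagger)\|_F^2\le C_pn^p$ for unit vectors $v$.

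Let $X\succeq0$ have rank at most $n^{4k}$. Its spectral decomposition gives $\|\mathcal T^pX\|_F\le C_pn^{2k+p/2}\|X\|_F$. Taking $p=24k$ yields
$$\|\mathcal TX\|_F\le\|\mathcal T^pX\|_F^{1/p}\|X\|_F^{1-1/p}\le C_kn^{7/12}\|X\|_F .$$
Each application of $\mathcal T$ multiplies the rank by at most $n$. Applying the bound $4k$ times, we get, for arbitrary unitaries $U_j$,
$$\sum_{I_1,\dots,I_k}\big|\langle v|U_0\Gamma_{I_1}U_1\cdots\Gamma_{I_k}U_k|v\rangle\big|^2\le C_kn^{7k/3}.\tag{14}$$

By Duhamel's formula, $\nabla^kf$ is a mixture, of total mass at most $(\sigma D)^k$, of vectors of correlators with $\Gamma_{I_1},\dots,\Gamma_{I_k}$ inserted. Take the supremum of the length of such a vector over the imaginary parts of its exponents $z_j$. By the three-lines theorem, this supremum is log-convex in the real parts, which range over a simplex. It is thus largest at a vertex, where one factor carries all of $e^{-\beta H}$ and the others are unitary. There (14) bounds it by $C_kn^{7k/6}\hat Z$. ∎

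*Proof of Lemma 6.1.* For each entry, Lemma A.1 gives
$$\|\Pi_{\ge30}f\|_{L^2}^2\le\mathbb E|\nabla^{30}f|^2\le CD^{60}n^{-20}.$$
So only degrees $k<30$ matter. For these,
$$\Pi_kF=\frac1{k!}\sum_{I_1,\dots,I_k}\mathbb E[\partial_{I_1}\cdots\partial_{I_k}F]\ {:}g_{I_1}\cdots g_{I_k}{:}\,,$$
where the colons denote the Wick product. Let $\kappa\sigma^k$ bound the entries of the coefficient matrices. By (3), we may take $\kappa=D^k$. By sign symmetry, the $(S,T)$ entry vanishes unless $S\triangle T\triangle I_1\triangle\cdots\triangle I_k=\emptyset$. In particular, $\mathbb EF$ is diagonal.

For $q=4$, there are $O(n^{4+2k})$ such tuples. Hence $\mathbb E\|\Pi_kF\|_F^2\le C\kappa^2n^{4-k}$, which gives the Frobenius bound.

For operator norms, write $g=k^{-1/2}\sum_jg^{(j)}$ with independent standard Gaussian vectors. The Wick product equals $k^{k/2}\,\mathbb E[g^{(1)}_{I_1}\cdots g^{(k)}_{I_k}\mid g]$. By Jensen's inequality, we may therefore pass to this decoupled product.

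The iterated noncommutative Khintchine inequality [HP93, BLNH25] bounds the expected norm of the decoupled sum by $C_k(\log n)^{k/2}$ times the largest norm of a flattening of the coefficients. Here a flattening has rows $(S,I_1,\dots,I_j)$ and columns $(T,I_{j+1},\dots,I_k)$, for some $0\le j\le k$.

Each flattening is block diagonal, with blocks indexed by $Q=S\triangle I_1\triangle\cdots\triangle I_j$. A block has $O(n^{(q+4j-|Q|)/2})$ rows and $O(n^{(q+4(k-j)-|Q|)/2})$ columns. Its norm is therefore at most
$$C\kappa\,n^{(q-k-|Q|)/2}.$$
If $k=1$, then $|Q|=q$. If $q=k=2$, then $|Q|\ge2$. If $q=3$, then $|Q|$ is odd. So in every case with $k\ge1$ that the statement requires, the norm is at most $C\kappa n^{-1/2}$, except for $q=3$ and $k=2$. In that case it is at most $C\kappa$. ∎

### A.2 Strong convexity

*Proof of Proposition 6.2.* Each bound below holds with probability $1-o(1)$, uniformly in the coefficient vectors.

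**Cubic observables have weight at low frequency.** Let $B=\sum_{|S|=3}x_S\Gamma_S$ with $x$ real, so that $B^\dagger=-B$. Two distinct cubic monomials anticommute unless they share exactly one site. Grouping terms by that site gives
$$\big|\langle B^\dagger B\rangle-|x|^2\big|\le3|x|^2\|\mathsf X\|,$$
where $\mathsf X_{S,T}=\langle\Gamma_S^\dagger\Gamma_T\rangle\mathbf 1_{S\cap T=\emptyset}$ is indexed by pairs. By Lemma 6.1, $\|\mathsf X\|=o(1)$.

Next, for triples $S,T$ and $\delta=(\log n)^{-2/3}$, set
$$F(t)_{S,T}=\hat Z\langle\Gamma_S^\dagger\Gamma_T(t)\rangle,\qquad\tilde F=F(0)-\frac1{2\delta}\int_{-\delta}^\delta F(t)\,dt .$$
Two time derivatives replace $\Gamma_T$ by $-\mathcal L^2\Gamma_T$. A derivative $\partial_I$ then either acts on an exponential or replaces one $\mathcal L$ by $\sigma[\Gamma_I,\cdot\,]$. By (6) and Hölder's inequality, the entries of $\mathbb E\tilde F$ and of $\sigma^{-2}\mathbb E\,\partial_I\partial_J\tilde F$ are thus $O_\beta(\delta^2)$. Lemma 6.1 gives $\mathbb E\|\tilde F\|=O_\beta(\delta^2\log n+n^{-1/3})=o(1)$. Since
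$$x^\top\tilde Fx=\hat Z\int\Big(1-\frac{\sin\delta\omega}{\delta\omega}\Big)\,d\nu_B,$$
the mass of $\nu_B$ outside $[-2/\delta,2/\delta]$ is $o(|x|^2)$. Consequently,
$$\operatorname{tr}[\rho^{1/2}B^\dagger\rho^{1/2}B]=\int e^{-\beta\omega/2}d\nu_B\ge\tfrac12e^{-\beta/\delta}|x|^2=n^{-o(1)}|x|^2.\tag{15}$$

**From cubic to quartic observables.** Put
$$A=A_u-\langle A_u\rangle,\qquad B_a=[A,\psi_a],\qquad\Xi_u=\sum_a\psi_a\rho^{1/2}B_a .$$
The $B_a$ are cubic, and their squared coefficients sum to $16|u|^2$. Apply (15) to each of them, and expand the last commutator. This gives
$$n^{-o(1)}|u|^2\le\sum_a\operatorname{tr}[\rho^{1/2}B_a^\dagger\rho^{1/2}B_a]=-2\operatorname{Re}\operatorname{tr}[\Xi_u^\dagger A\rho^{1/2}].$$
Write $\|\Xi_u\|_F^2=u^\top\mathsf Gu$, where $\mathsf G$ is the Gram matrix. By Cauchy–Schwarz,
$$n^{-o(1)}|u|^4\le(u^\top\mathsf Mu)(u^\top\mathsf Gu).\tag{16}$$
The matrix $\hat Z\mathsf G/4$ is a sum of sixteen matrices covered by Lemma 6.1, one for each choice of a position in $I$ and a position in $J$. So $\mathsf G=\mathsf G_0+\mathsf G_1$, with $\|\mathsf G_0\|\le C$ and $\|\mathsf G_1\|_F\le n\log n$. In particular, $\mathsf M\succeq n^{-1-o(1)}$.

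**From ordinary to BKM variance.** Put $\omega_0=3s^{-1}\log n$. Proposition 4.1 gives
$$\nu_A((\omega_0,\infty))\le e^{-2s\omega_0}\|A(-is)\|^2\le Cn^{-4}|u|^2,$$
which is negligible compared with $u^\top\mathsf Mu$. For $\omega\le\omega_0$, the BKM kernel is at least $(1+\beta\omega_0)^{-1}$. Hence $\mathsf M\preceq O_\beta(\log n)\,\mathsf B$.

Finally, let $v_1,\dots,v_r$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $\mathsf B$. Ky Fan's principle and (16) give
$$\sum_je_j^\top\mathsf B^{-1}e_j\le\sum_j\frac1{v_j^\top\mathsf Bv_j}\le n^{o(1)}\sum_jv_j^\top\mathsf Gv_j\le n^{o(1)}(r+n\sqrt r).\qquad∎$$
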